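# Limits of rewiring for node classification: How higher-order homophily trades off against noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubin, Loomba and Jones split the signal-to-noise ratio (SNR) of graph convolution into a signal term, higher-order homophily, and noise terms, and then rewire graphs to maximise the signal term. We determine how large the ratio itself can be made by any graph of mean degree $d$ and maximum degree $\Delta$. The best gain per layer is bounded by an explicit function of $d$ and $\Delta$, attained by regular graphs with pendant leaves. As $\Delta$ grows, this gain rises from $d^2/(4(d-1))$ to $d-1$. Graphs that maximise higher-order homophily gain at most $d/2$ per layer, so they lose a factor exponential in the depth. We prove a trade-off between homophily and noise that is sharp at every depth up to an absolute constant. For large $\Delta$, it determines the optimal gain of $\ell$ layers up to a constant, and forces near-optimal graphs to have higher-order homophily $O(1/\ell+1/d)$. The proof also gives a sharp Alon–Boppana theorem for the normalised adjacency matrix of irregular graphs.

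## Main

Graph convolution helps node classification by preserving what the nodes of a class share while averaging away their individual noise. Rubin, Loomba and Jones [1] make this quantitative. For a simple graph convolution (SGC) [2], they show that the surviving signal is the graph's *higher-order homophily*, and that the surviving node noise is an average return probability. They then find the stochastic block models (SBMs) that maximise higher-order homophily to leading order. Their rewiring algorithm, BRIDGE, samples from these models at a target mean degree.

This optimises the numerator of the SNR within one family of graphs. We ask:

*How large an SNR can any graph deliver with the same number of edges, and does maximising higher-order homophily achieve it?*

Our contributions are as follows.

1. **The optimal gain per layer.** We bound the growth rate of the SNR over all graphs of given mean and maximum degree. The bound is attained under a divisibility condition.
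2. **A sharp Alon–Boppana theorem.** The same constant is the least possible second eigenvalue of large graphs with these degrees. We identify the extremal structure.
3. **The cost of homophily.** Second-order homophily $h$ limits the gain per layer to $d/(1+h)$, and this is sharp.
4. **The optimum at each depth.** With large hubs allowed, we determine the best gain of $\ell$ layers up to an absolute constant.

| Graphs of mean degree $d$ | Best gain per layer | For $d=10$ |
|---|---|---|
| Sparse SBMs | $1$ | $1$ |
| Regular | $d^2/(4(d-1))$ | $2.78$ |
| Maximal higher-order homophily, $\Delta\to\infty$ | $d/2$ | $5$ |
| All with maximum degree $\Delta$ | $\lambda_*^{-2}$, Eq. (2) | $5.55$ at $\Delta=100$ |
| All, $\Delta\to\infty$ | $d-1$ | $9$ |

**Table 1.** Rates at large depth, under the hypotheses and integrality conditions stated below.

Variance reduction by graph convolution has been studied on block models [3, 4] and on fixed graphs [5]. Chen et al. [5] bound the variance below by the reciprocal size of the receptive field. This does not give a rate in terms of mean degree, because hubs can make receptive fields arbitrarily large.

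On the spectral side, Hoory [7] and Jiang [8] extended the Alon–Boppana bound [6] to the unnormalised adjacency matrix of irregular graphs. For the normalised matrix, Young [9] showed that irregular graphs can beat the regular value $2\sqrt{d-1}/d$. Under further hypotheses, Young and Chung [10] proved lower bounds with respective leading terms
$$\frac{2\sqrt{d-1}\,\sum_u d_u}{\sum_u d_u^2}\qquad\text{and}\qquad\frac{2\sum_u d_u\sqrt{d_u-1}}{\sum_u d_u^2};$$
see also [11]. On our extremal graphs both tend to zero as $\Delta\to\infty$, whereas the true value stays above $1/\sqrt{d-1}$. Ma et al. [12] have used Ramanujan graphs with pendant leaves to refute a conjecture on the combinatorial Laplacian at mean degrees just above two. We show that this family is exactly optimal for the normalised matrix.

### Problem setup

**Graphs.** Graphs are finite, simple and undirected, with no isolated nodes. Let $\mathcal G(d,\Delta)$ contain those with mean degree at most $d$ and maximum degree at most $\Delta$. Write $n$ for the number of nodes, $d_u$ for the degrees, and $\hat A=D^{-1/2}AD^{-1/2}$. A *leaf* is a node of degree one.

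**Signal and noise.** Let $\mathbf 1_c$ be the indicator of class $c$. The three bottlenecking scores of [1] at node $i$ and depth $\ell$ are
$$h_{\ell,i}=\sum_c(\hat A^\ell\mathbf 1_c)_i^2,\qquad \tau_{\ell,i}=(\hat A^\ell\mathbf 1)_i^2,\qquad \eta_{\ell,i}=[\hat A^{2\ell}]_{ii}.$$
Denote their node averages by $h_\ell,\tau_\ell,\eta_\ell$. Thus $h_\ell$ is the homophily of order $2\ell$. All three averages are non-increasing in $\ell$, and $\eta_\ell\le h_\ell\le\tau_\ell\le1$.

By [1], an $\ell$-layer SGC multiplies the input SNR at node $i$ by $h_{\ell,i}/(\rho\eta_{\ell,i}+(1-\rho)\tau_{\ell,i})$, where $\rho$ is the proportion of noise that is local. Pooling signal and noise over the nodes gives
$$\frac{h_\ell}{\rho\eta_\ell+(1-\rho)\tau_\ell}\le\frac1{\rho/\Gamma_\ell+1-\rho},\qquad \Gamma_\ell:=\frac{h_\ell}{\eta_\ell}.\tag{1}$$
Equality holds when each component contains a single class, as in all our constructions. The design problem is therefore to maximise the *gain* $\Gamma_\ell$. Let $\Gamma^*_\ell(d,\Delta)$ be its supremum over $\mathcal G(d,\Delta)$ and all labellings.

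## Results

### Regular graphs with pendant leaves have the best gain per layer

For an integer $\Delta\ge d>2$, put
$$\lambda_*=\frac1\Delta\left(\frac{\Delta-1}{\sqrt{d-1}}+\sqrt{\Delta-\frac{\Delta-1}{d-1}}\right),\qquad L=\frac{\Delta-d}{d-1}.\tag{2}$$
Then $\lambda_*=2\sqrt{d-1}/d$ at $\Delta=d$, and $\lambda_*\to1/\sqrt{d-1}$ from above as $\Delta\to\infty$.

Call $(d,\Delta)$ *admissible* if $\lambda_*^2\le1/2$. This holds whenever $\Delta\ge d\ge7$, and for every $d>3$ once $\Delta$ is large. When $L$ is an integer, a *corona* is a $(\Delta-L)$-regular graph with $L$ new leaves attached to each node. Its mean degree is exactly $d$.

**Theorem 1 (Optimal gain per layer).** *For admissible $(d,\Delta)$,*
$$\limsup_{\ell\to\infty}\Gamma^*_\ell(d,\Delta)^{1/\ell}\le\lambda_*^{-2}.$$
*If $L$ is an integer, the limit exists and equals $\lambda_*^{-2}$. Indeed, a corona of girth greater than $2\ell$ with single-class components has $h_{\ell,i}/\eta_{\ell,i}\ge\lambda_*^{-2\ell}/\Delta$ at every node.*

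The same rate is thus optimal for the worst node, since the worst node's ratio is at most $\Gamma_\ell$.

Theorem 1 has a spectral counterpart. Let $\lambda(G)$ be the norm of the normalised adjacency operator on the universal cover of $G$, maximised over components.

**Theorem 2 (Alon–Boppana bound for given mean degree).** *Let $(d,\Delta)$ be admissible.*

1. *Every $G\in\mathcal G(d,\Delta)$ has $\lambda(G)\ge\lambda_*$. Equality holds if and only if $L$ is an integer and $G$ is a corona.*
2. *For $G\in\mathcal G(d,\Delta)$, the second largest eigenvalue of $\hat A$ is at least $\lambda_*-o(1)$ as $n\to\infty$. If $L$ is an integer, some sequence of coronas attains this bound.*

For large $d$ and $\Delta\gg d$, the optimum is about half the Ramanujan value.

### Higher-order homophily forces noise

The next bound holds for each graph at each depth.

**Theorem 3 (Homophily–noise trade-off).** *Let $d\ge8$. For every $G\in\mathcal G(d,\Delta)$, every labelling and every $\ell\ge1$,*
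$$\eta_\ell\ge\frac1\Delta\max\left\{\Big(\frac1{d-1}\Big)^{\ell-1},\ \frac14\Big(\frac{1+h_1}{d}\Big)^{\ell-1}\right\}.\tag{3}$$
*Conversely, let $d$ and $1\le a\le d/2$ be integers. Put $R=d-a$ and $\theta=a/R$, and let $R$ divide $\Delta$. For each $\ell$, some labelled graph in $\mathcal G(d,\Delta)$ has*
$$h_1\ge\theta,\qquad h_\ell\ge\frac{\theta+\theta^{2\ell}}{1+\theta},\qquad \eta_\ell\le\frac2\Delta\Big(\frac{1+\theta}{d}\Big)^{\ell-1}\Big(1+3\sqrt{R/\Delta}\Big)^{2\ell}.\tag{4}$$

As $\Delta\to\infty$, the first term of (3) is sharp within a factor of 2, by taking $a=1$. The second is sharp within a factor of 8 for every $a$.

If a graph has $h_r=1$ for some $r\ge1$, then $h_1=1$, and so
$$\Gamma_\ell\le4\Delta(d/2)^{\ell-1}.$$
For even $d$, the choice $a=d/2$ matches this bound. Every maximiser of higher-order homophily is therefore exponentially worse than a corona once $\lambda_*^{-2}>d/2$. This already happens at $d=10$, $\Delta=100$.

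Sparse SBMs lose more at very large depth. With fixed parameters, they have a positive density of single-edge components with high probability. Each adds 2 to $\operatorname{tr}\hat A^{2\ell}$, so $\Gamma_\ell$ is bounded in $\ell$.

### Optimal graphs have little higher-order homophily

**Theorem 4 (Optimal gain at each depth).** *For integers $d\ge8$, $\ell\ge1$ and $\Delta\ge100\ell^2d$,*
$$\frac1{25}\le\frac{\Gamma_\ell^*(d,\Delta)}{\Delta\,(d-1)^{\ell-1}\,(1/\ell+1/d)}\le5.$$
*Moreover, for each $c>0$ there is $C$, depending only on $c$, such that $\Gamma_\ell\ge c\,\Gamma^*_\ell$ implies $h_r\le C(1/\ell+1/d)$ for all $r\ge1$.*

Near-optimal deep designs give up most of the signal in exchange for a much larger reduction in noise.

## Discussion

Our optimal graphs have single-class components, which is one of the class patterns found in [1]. They differ in their degrees. Under symmetric normalisation, higher-order homophily rewards both label agreement and evenness of degrees. Theorem 3 shows that the second reward conflicts with noise reduction. A node of the periphery needs only one edge, and the edges saved buy a core in which walks rarely backtrack.

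**Limitations and future work.** The results concern the SGC gain defined in [1]. Appendix A extends the rate to some other operators, but signed filters and nonlinear aggregation are not covered. The constructions use class labels, and we make no claim about test accuracy when those labels are predicted. The exact rate remains open for non-integer $L$ and for non-admissible degrees.

## Methods

### Universal covers

For $u\in G$, let $T_u$ be the universal cover of its component, rooted at a lift $o$ of $u$. Its nodes are the non-backtracking paths from $u$. Write $B$ for the normalised adjacency operator of a tree. We use the following standard facts.

**(F1)** Closed walks at $o$ project injectively to closed walks at $u$, preserving weights. The map is onto for lengths below the girth. Hence $\eta_{\ell,u}\ge\|B^\ell\delta_o\|^2$, with equality if the girth exceeds $2\ell$.

**(F2)** Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite.

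**(F3)** A random rooted tree is *unimodular* if $\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o)$ for all isomorphism-invariant $F\ge0$. The identity extends to integrable signed $F$. The tree $T_u$ with $u$ uniform is unimodular, by path reversal. Any sequence of unimodular trees with degrees at most $\Delta$ has a subsequence whose balls of each radius converge in law to those of a unimodular tree. A property that holds almost surely at the root holds almost surely at every node [13].

**(F4)** A forest with degrees at most $\alpha$ on one side of a bipartition and $\alpha'$ on the other has adjacency norm at most $\sqrt\alpha+\sqrt{\alpha'}$. To see this, root it and split the edges by the side of the parent, obtaining two star forests.

**(F5)** The $m$-regular tree has adjacency norm $2\sqrt{m-1}$ [14]. For $m\ge3$, there are arbitrarily large $m$-regular graphs with second eigenvalue at most $2\sqrt{m-1}+o(1)$ [15].

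The proof of Theorems 1 and 2 uses the classical recursion for Green's functions on trees (see [16]) to share each node's degree budget among its edges. The passage from covers to second eigenvalues follows [17, 8].

## References

1. J. Rubin, S. Loomba, N. S. Jones. Limits of message passing for node classification: How class-bottlenecks restrict signal-to-noise ratio. arXiv:2508.17822.
2. F. Wu et al. Simplifying graph convolutional networks. ICML (2019).
3. A. Baranwal, K. Fountoulakis, A. Jagannath. Effects of graph convolutions in multi-layer networks. arXiv:2204.09297.
4. X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. arXiv:2212.10701.
5. J. Chen, J. Schmidt-Hieber, C. Donnat, O. Klopp. Understanding the effect of GCN convolutions in regression tasks. arXiv:2410.20068.
6. A. Nilli. On the second eigenvalue of a graph. *Discrete Math.* 91 (1991).
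7. S. Hoory. A lower bound on the spectral radius of the universal cover of a graph. *J. Combin. Theory B* 93 (2005).
8. Z. Jiang. On spectral radii of unraveled balls. arXiv:1710.06719.
9. S. J. Young. The weighted spectrum of the universal cover and an Alon–Boppana result for the normalized Laplacian. Preprint (2011).
10. F. Chung. A generalized Alon–Boppana bound and weak Ramanujan graphs. *Electron. J. Combin.* 23 (2016).
11. Y. Wang, X.-D. Zhang. On weighted spectral radius of unraveled balls and normalized Laplacian eigenvalues. arXiv:2209.10883.
12. J. Ma, Q. Tang, Y. Wang, Z. Zheng. On Spielman's Laplacian eigenratio conjecture and related problems. arXiv:2604.17907.
13. D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12 (2007).
14. H. Kesten. Symmetric random walks on groups. *Trans. AMS* 92 (1959).
15. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS* 195 (2008).
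16. K. Aomoto. Point spectrum on a quasi homogeneous tree. *Pacific J. Math.* 147 (1991).
17. B. Mohar. A strengthening and a multipartite generalization of the Alon–Boppana–Serre theorem. *Proc. AMS* 138 (2010).

## Appendix A: Extended theorems

The *corona tree* is the $(\Delta-L)$-regular tree with $L$ leaves attached to each node.

**Proposition 5 (Unimodular trees).** *Let $(d,\Delta)$ be admissible. Let $(T,o)$ be a unimodular tree with degrees in $[1,\Delta]$ and $\|B\|\le\lambda_*$ almost surely. Then $\mathbb E\,d_o\ge d$. If equality holds, then $L$ is an integer and $T$ is almost surely the corona tree, which has $\|B\|=\lambda_*$.*

**Interpretation.** A small spectral radius must be paid for in edges, and the corona tree pays the least.

**Proposition 6 (Other operators).**

1. *The rates in Theorem 1 are unchanged if $\hat A$ is replaced by $D^{-1}A$.*
2. *The upper bound in Theorem 1 holds for all filters $\sum_{r\le\ell}c_r\hat A^r$ with $c_r\ge0$ and $\sum_r c_r=1$.*
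3. *If self-loops are added before normalising, the best gain per layer as $\Delta\to\infty$ lies between $d-O(d^{3/4})$ and $d+1$.*

Here the noise of a filter at a node is the squared norm of the corresponding row.

**Interpretation.** Mean aggregation and non-negative residual connections cannot improve the rate. Self-loops leave its leading term intact.

## Appendix B: Proofs

### Identities for $\lambda_*$

Write $\lambda=\lambda_*$ and set
$$\kappa=1-\lambda^2,\quad \varepsilon=\frac1{d-1},\quad\beta=1-\varepsilon,\quad t=\sqrt{\Delta-1-L},\quad N=t^2+1,\quad j=t-\lambda.$$
Then $t>1$, and $\lambda$ is the positive root of $\Delta\lambda^2-2t\lambda-L=0$. It follows that
$$N=2+\beta(\Delta-1),\qquad \kappa\Delta=N-2t\lambda,\qquad\kappa(\Delta-1)=j^2.\tag{5}$$
In particular $\lambda<1$ and $j>0$. Eq. (2) now reads
$$\lambda-\sqrt{\frac{1-\lambda^2}{\Delta-1}}=\frac1{\sqrt{d-1}}.$$
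If $\Delta\ge d\ge7$ and $\lambda^2>1/2$, the left side exceeds $(1-1/\sqrt6)/\sqrt2>1/\sqrt6$, which is impossible. So these pairs are admissible.

Consider a corona, finite or infinite, whose regular core has adjacency operator $A_0$. Its normalised operator vanishes on leaf vectors that sum to zero at each core node. On the orthogonal complement it acts as
$$\begin{pmatrix}A_0/\Delta&\sqrt{L/\Delta}\,I\\ \sqrt{L/\Delta}\,I&0\end{pmatrix},$$
with the second block absent if $L=0$. Its non-zero spectrum therefore consists of the non-zero roots of
$$\Delta x^2-\mu x-L=0,\qquad\mu\in\operatorname{spec}A_0.\tag{6}$$
By (F5), the corona tree has norm $\lambda_*$.

### Proof of Proposition 5

Admissibility gives $\lambda^2\le\frac12\le\kappa$.

**Step 1: Green's functions.** For $s>\lambda$, the operator $sD-A$ on $T$ is positive and invertible. Delete an edge $uv$ and restrict this operator to the component of $v$. Let $g_{v\to u}(s)$ be the $(v,v)$ entry of the inverse of the restriction. Schur complements give
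$$\frac1{g_{u\to v}(s)}=sd_u-\sum_{w\sim u,\,w\ne v}g_{w\to u}(s),\qquad sd_u-\sum_{w\sim u}g_{w\to u}(s)>0.$$
Thus $1/(s\Delta)\le g_{v\to u}(s)\le s\Delta$. These values are monotone in $s$, so they have limits $g_{v\to u}$ as $s\downarrow\lambda$.

Fix an edge $uv$ and write $g=g_{v\to u}$ and $g'=g_{u\to v}$. In the limit,
$$\lambda d_u-\sum_{w\sim u}g_{w\to u}=\frac1{g'}-g\ge0.$$
So $gg'\le1$, and also $g,g'\ge1/(\lambda\Delta)$. Put
$$x=1-\lambda g,\quad y=1-\lambda g',\quad X=\frac x{1-x},\quad Y=\frac y{1-y},\quad p=d_u-1,\quad q=d_v-1.$$
Then
$$C_u:=\sum_{w\sim u}(1-\lambda g_{w\to u})=\kappa d_u+\lambda\Big(\frac1{g'}-g\Big)=x+\kappa p+\lambda^2Y.\tag{7}$$
In particular $C_u\ge\kappa$. Each summand is below 1, so $C_u\le x+p$, which says that $Y\le p$. Symmetrically, $C_v=y+\kappa q+\lambda^2X$ and $X\le q$.

Define the bounded charges
$$m(u,v)=\frac{(2+\beta p)\,x}{C_u},\qquad\text{so that}\qquad\sum_{v\sim u}m(u,v)=2+\beta(d_u-1).$$

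**Step 2: an inequality on each edge.** We claim that
$$m(u,v)+m(v,u)\le2.\tag{8}$$
We also claim that, if neither end is a leaf, equality forces $d_u=d_v=\Delta$ and $g=g'=1/t$.

*Case A: one end, say $v$, is a leaf.* Then $g=1/\lambda$, so $m(u,v)=0$. Also $m(v,u)=2$.

*Case B: $p,q\ge1$ and one of $x,y$, say $x$, is non-positive.* Since $(1-x)(1-y)\le\lambda^2<1$, we have $0<y<1$. From $C_u\le p$ we get $m(u,v)\le\beta x$.

Put $\zeta=-X\in[0,1)$, so that $\zeta\le-x$. Then $C_v=y+\kappa q-\lambda^2\zeta\ge y$, and
$$(m(v,u)-2)\,C_v=q(\beta y-2\kappa)+2\lambda^2\zeta\le\beta y-1+\zeta<\beta y\zeta.$$
The last step is $(1-\beta y)(1-\zeta)>0$. Hence $m(v,u)-2<\beta\zeta\le-\beta x$, and (8) is strict.

*Case C: $x,y\in(0,1)$.* Hold $x,y$ fixed. By (7), $m(u,v)$ is a fractional linear function of $p$ with no pole on $[Y,\Delta-1]$. It is therefore at most the larger of its endpoint values,
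$$m_u^-=\frac{x(2+\beta Y)}{x+Y}=\frac{x(2-(1+\varepsilon)y)}{x+y-xy},\qquad m_u^+=\frac{Nx}{x+j^2+\lambda^2Y}.$$
Define $m_v^\pm$ symmetrically. Up to symmetry there are three sums to bound.

*(i) Both lower endpoints.* Directly,
$$m_u^-+m_v^-=2-\frac{2\varepsilon xy}{x+y-xy}<2.$$

*(ii) One of each.* Put $U=2+(1+\varepsilon)Y$. Then $2-m_v^-=xU/(x+Y)$. So $m_u^++m_v^-<2$ is equivalent to
$$N<U\,\frac{x+j^2+\lambda^2Y}{x+Y}.$$
Since $j^2=\kappa(\Delta-1)\ge\kappa Y$, the fraction is non-increasing in $x$. It suffices to take $x=1$. Using $N=(j+\lambda)^2+1$,
$$\begin{aligned}U(1+j^2+\lambda^2Y)-N(1+Y)={}&\big(\lambda(1+Y)-j\big)^2+(1-2\lambda^2)\\&+Y(\varepsilon j^2-\lambda^2)+\varepsilon Y(1+\lambda^2Y).\end{aligned}$$
This is positive, because $\varepsilon j^2\ge\kappa\ge\lambda^2$ and $Y>0$.

*(iii) Both upper endpoints.* Put $K=\kappa\Delta/\lambda=N/\lambda-2t$, $\omega=\sqrt{gg'}$ and $c=1-\omega^2\in[0,1)$. Rewriting the denominator as in (7),
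$$m_u^+=\frac N\lambda\cdot\frac{g'-\lambda\omega^2}{c+Kg'}=\frac N\lambda\left(\frac1K-\frac{\lambda\omega^2+c/K}{c+Kg'}\right).$$
The formula for $m_v^+$ has $g$ in place of $g'$. We have $K\omega\ge\kappa/\lambda^2\ge1>c$, and so
$$\frac1{c+Kg}+\frac1{c+Kg'}-\frac2{c+K\omega}=\frac{K(\sqrt g-\sqrt{g'})^2(K\omega-c)}{(c+Kg)(c+Kg')(c+K\omega)}\ge0.$$
Consequently
$$m_u^++m_v^+\le\frac{2N}\lambda\cdot\frac{\omega-\lambda\omega^2}{c+K\omega}=2-\frac{2(1-t\omega)^2}{c+K\omega}\le2,$$
with equality only if $g=g'=1/t$.

This proves (8). Suppose equality holds in Case C. As (i) and (ii) are strict, we must have $g=g'=1/t$ and $m(u,v)=m_u^+>m_u^-$. The function of $p$ is then strictly increasing, so $p=\Delta-1$. Likewise $q=\Delta-1$.

**Step 3: summing.** Unimodularity and (8) give
$$2+\beta(\mathbb E\,d_o-1)=\tfrac12\,\mathbb E\sum_{v\sim o}\big(m(o,v)+m(v,o)\big)\le\mathbb E\,d_o.$$
This rearranges to $\mathbb E\,d_o\ge d$.

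If equality holds, then by (F3) almost surely every edge is tight in (8). The tree is infinite because $\|B\|<1$. So each non-leaf $u$ has a non-leaf neighbour, and hence has degree $\Delta$. If $u$ has $L_u$ leaves, then (7) and (5) give
$$(\Delta-L_u)(1-\lambda/t)=\kappa\Delta+\lambda(t-1/t)=N(1-\lambda/t).$$
Thus $L_u=\Delta-N=L$, and $T$ is the corona tree. ∎

### Proof of Theorem 1

Since $h_\ell\le1$, it suffices to bound $1/\eta_\ell$. Suppose that $0<\mu<\lambda_*$ and that graphs $G_k\in\mathcal G(d,\Delta)$ satisfy $\eta_{\ell_k}\le\mu^{2\ell_k}$ with $\ell_k\to\infty$. Root their covers uniformly. By (F1) and Jensen's inequality for the expected spectral measure,
$$\mathbb E\|B^r\delta_o\|^2\le\mu^{2r}\qquad\text{for all }r\le\ell_k.$$

By (F3), a subsequential limit is a unimodular tree with $\mathbb E\,d_o\le d$ that satisfies this bound for every $r$. Its spectral measure at the root is almost surely supported in $[-\mu,\mu]$. The same then holds at every node, so $\|B\|\le\mu$. Proposition 5 forces $\|B\|=\lambda_*$, a contradiction.

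For the converse, coronas of girth greater than $2\ell$ exist by (F2). By (F1), they have $\eta_{\ell,i}\le\lambda_*^{2\ell}$. The non-negative matrix $\hat A$ fixes the vector $(\sqrt{d_i/\Delta})_i$, which is at most $\mathbf 1$ entrywise. Hence $h_{\ell,i}=\tau_{\ell,i}\ge1/\Delta$. ∎

### Proof of Theorem 2

Part 1 is Proposition 5 applied to $T_u$ with $u$ uniform.

For part 2, fix $0<\mu<\lambda_*$ and a sequence of graphs with $n\to\infty$. Pass to a subsequence whose covers converge. By Proposition 5, the limit has $\|B\|>\mu$ with positive probability. So for some $r$, the restriction of $B$ to the $r$-ball of the root has norm above $\mu$ with positive probability.

This is a local event, so it holds in $T_u$ for a positive proportion of the nodes $u$. Degrees are bounded, so eventually two such nodes are more than $2r+1$ apart. The injection in (F1) shows that the principal submatrix of $\hat A$ on each of their $r$-balls has top eigenvalue above $\mu$. The balls are disjoint and no edge joins them. By interlacing, the second eigenvalue of $\hat A$ exceeds $\mu$.

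For sharpness, take cores as in (F5). In (6), the smaller root is non-positive. The larger root is non-decreasing in $\mu$ and equals $\lambda_*$ at $\mu=2t$. ∎

### Proof of Theorem 3

Put $f_u=1/d_u$ and $r_u=f_u\sum_{v\sim u}f_v=[\hat A^2]_{uu}$. Then
$$\sum_ud_ur_u=n,\qquad S:=\sum_ur_u=n\eta_1\le n\tau_1.$$
Let $\pi_u\le r_u$ be the fraction of the neighbours of $u$ that are leaves. Partition the nodes into *groups*: either a non-leaf together with its adjacent leaves, or a single-edge component.

For vectors $\xi_u$ on $T_u$, the sequence $M_k=\sum_u\|B^k\xi_u\|^2$ is log-convex by Cauchy–Schwarz. Hence
$$M_1\ge n\ \text{ and }\ M_2\ge sM_1\quad\Longrightarrow\quad M_\ell\ge ns^{\ell-1}.\tag{9}$$
We apply this with two choices of $\xi_u$.

**First bound.** Take $\xi_u=\sqrt{d_u}\,\delta_o$ and $s=1/(d-1)\le\frac14$. Then $M_1=n$. Summing over nodes at distances zero and two from the root,
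$$M_2=\sum_u\big(d_ur_u^2+(1-f_u)r_u\big).$$
The inequality $r_u^2\ge2sr_u-s^2$ gives $\sum_u(d_u-1)r_u^2\ge sn-2sS$. Therefore
$$M_2-sn\ge\sum_ur_u(r_u+1-f_u-2s).$$

A single-edge component contributes $2(1-2s)>0$. The group of a non-leaf $u$ contributes at least
$$r_u(1-f_u-2s)+\pi_u(f_u-2s).$$
This is linear in $\pi_u$, and non-negative at both $\pi_u=0$ and $\pi_u=r_u$. So (9) applies. By (F1), $M_\ell\le\Delta n\eta_\ell$, which proves the first bound.

**Second bound.** Take $\xi_u$ to be the indicator of the neighbours of the root, and $s=(1+\tau_1)/d\le\frac14$.

The vector $B\xi_u$ equals $(\hat A\mathbf 1)_u$ at the root. It equals $\sqrt{f_vf_w}$ at the end of each non-backtracking path $u,v,w$. Hence
$$M_1=n\tau_1+\sum_v(d_v-1)r_v=n(1+\tau_1)-S\ge n.$$
Since $M_0\le nd$, we have $sM_0\le M_1+S$, and so
$$Q:=\sum_u\|(B^2-s)\xi_u\|^2=M_2-2sM_1+s^2M_0\le M_2-sM_1+sS.$$
To apply (9), it is enough to prove $Q\ge sS$.

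At a neighbour $v$ of the root, $B^2\xi_u$ is at least $r_v$. At the end of a non-backtracking path $u,v,w,z$, it equals $f_w\sqrt{f_vf_z}$. Summing over $u$ gives
$$Q\ge\sum_w\big(d_w(r_w-s)_+^2+Z_w\big),\qquad Z_w=f_w^2\sum_{\substack{v,z\sim w\\v\ne z}}(1-f_v)f_z\ge0.$$
As $s\le\frac14$, it suffices to show that $d_w(r_w-\frac14)_+^2+Z_w-r_w/4$ has non-negative sum over each group.

This is clear for single-edge components, where $r_w=1$. For a non-leaf $w$, write $r=r_w$ and $\pi=\pi_w$. Its leaves contribute at least $-\pi/4$ in total, so we need
$$d_w(r-\tfrac14)_+^2+Z_w\ge\frac{r+\pi}4.\tag{10}$$

Suppose that $d_w=2$, with neighbours $v,z$. Then $Z_w=(f_v+f_z-2f_vf_z)/4\ge r(1-r)/2$. If $r<\frac12$, then $\pi=0$ and (10) follows. If $r\ge\frac12$, then $2(r-\frac14)^2\ge r^2/2$, so the left side is at least $r/2$, which suffices.

Suppose that $d_w\ge3$. Then
$$Z_w=r(1-r)-f_w^2\sum_{v\sim w}f_v(1-f_v)\ge r(1-r)-\frac{r-\pi}3.$$
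The left side of (10) minus the right is therefore at least
$$r(\tfrac5{12}-r)+3(r-\tfrac14)_+^2.$$
This is non-negative for $r\le\frac5{12}$. For larger $r$ it equals $2r^2-\frac{13}{12}r+\frac3{16}$, whose discriminant is negative. So (10) holds, and $M_\ell\ge ns^{\ell-1}$.

Finally, $\xi_u=A_T\delta_o$, where $A_T$ is the adjacency operator of the cover. By (F3), (F4) and (F1), in that order,
$$M_\ell=\sum_u\|B^\ell A_T\delta_o\|^2=\sum_u\|A_TB^\ell\delta_o\|^2\le4\Delta\sum_u\|B^\ell\delta_o\|^2\le4\Delta n\eta_\ell.$$
Since $\tau_1\ge h_1$, this completes the proof of (3).

**Construction.** Take a $(1-\theta)\Delta$-regular graph whose number of nodes is divisible by $a$, and call its nodes *hubs*. Split the hubs into sets of size $a$. Join each set completely to its own $\theta\Delta$ new nodes, called *satellites*. Pass to a finite cover of girth greater than $2\ell$, and use one disjoint copy for each class.

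Hubs have degree $\Delta$ and satellites have degree $a$. There are $\Delta/R$ satellites per hub, so the mean degree is $d\Delta/(\Delta+R)<d$.

The normalised indicators of the hubs and of the satellites span an invariant plane, on which $\hat A$ acts as
$$P=\begin{pmatrix}1-\theta&\sqrt\theta\\\sqrt\theta&0\end{pmatrix}.$$
Its eigenvalues are $1$ and $-\theta$. For $k\ge1$, the diagonal entries of $P^{2k}$ are
$$\frac{1+\theta^{2k+1}}{1+\theta}\quad\text{and}\quad\frac{\theta+\theta^{2k}}{1+\theta},$$
and the first is at least the second. The unit vector $\mathbf 1/\sqrt n$ lies in this plane and has non-negative coordinates. As $P$ has non-negative entries, $h_k=\tau_k$ is at least the second entry. This gives both homophily bounds in (4).

Apply (F4) separately to the hub–hub and hub–satellite edges of the cover:
$$\|B\|\le\frac{2\sqrt\Delta}{\Delta}+\frac{\sqrt{\theta\Delta}+\sqrt a}{\sqrt{a\Delta}}=\frac1{\sqrt R}+\frac3{\sqrt\Delta}.$$
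Rotating by one step maps closed walks from satellites injectively to closed walks from hubs, preserving weights. Hubs form at most a fraction $R/\Delta$ of the nodes. By (F1), $\eta_\ell\le2(R/\Delta)\|B\|^{2\ell}$. Substituting $R=d/(1+\theta)$ gives (4). ∎

### Proof of Theorem 4

**Upper bound.** Define $z\le1$ by $1+z=(1+h_1)(d-1)/d$. Then $h_1=\frac d{d-1}(\frac1d+z)$.

If $z\le0$, then $h_\ell\le h_1\le1/(d-1)$, and the first term of (3) suffices. If $z>0$, the second term gives
$$\frac{\Gamma_\ell}{\Delta(d-1)^{\ell-1}}\le\frac{32}7\cdot\frac{1/d+z}{(1+z)^{\ell-1}}\le\frac{32}7\Big(\frac1d+\frac1\ell\Big),\tag{11}$$
because $(1+z)^{\ell-1}\ge1+(\ell-1)z\ge\ell z$.

**Lower bound.** Use (4) with $a=\lceil(d-1)/(2\ell)\rceil$ and maximum degree $\Delta'=R\lfloor\Delta/R\rfloor$. Then
$$h_\ell\ge\frac ad\ge\max\Big\{\frac1d,\frac7{16\ell}\Big\}\ge\frac7{23}\Big(\frac1d+\frac1\ell\Big).$$
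Also $R\ge(d-1)(1-\frac1{2\ell})$, so $R^{\ell-1}\ge\frac12(d-1)^{\ell-1}$. Finally, $\Delta'\ge0.99\Delta$ and $\Delta'/R\ge100\ell^2$, so the last factor in (4) is at most $e^{0.6}$. The resulting constant is
$$\frac7{23}\cdot\frac12\cdot\frac{0.99}2\cdot e^{-0.6}>\frac1{25}.$$

**Near-optimal graphs.** The claim is immediate if $z\le0$. Otherwise $1/d+z\le(1/d+1/\ell)\max\{1,\ell z\}$ and $(1+z)^{\ell-1}\ge2^{\ell z-1}$. If $\Gamma_\ell\ge c\,\Gamma_\ell^*$, the first inequality of (11) and the lower bound give
$$2^{\ell z-1}\le\frac{800}{7c}\max\{1,\ell z\}.$$
So $\ell z$ is bounded in terms of $c$, and $h_r\le h_1\le C(1/d+1/\ell)$. ∎

### Proof of Proposition 6

1. Corresponding entries of $(D^{-1}A)^\ell$ and $\hat A^\ell$ differ by a factor of at most $\sqrt\Delta$. The gain changes by a factor of at most $\Delta^2$, which does not affect the rate.

2. The signal is at most 1. The noise is at least $\sum_rc_r^2\eta_r\ge\eta_\ell/(\ell+1)$. The proof of Theorem 1 bounds the growth rate of $1/\eta_\ell$, so the same bound applies.

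3. Let $\tilde A$ be the operator with self-loops and put $M_k=\sum_u(d_u+1)[\tilde A^{2k}]_{uu}$. Then $M_0\le n(d+1)$ and $M_1=n$. By log-convexity, the noise is at least $(d+1)^{1-\ell}/(\Delta+1)$.

   For the converse, take $d$ to be a large integer and use the construction of Theorem 3 with $a=\lceil d^{3/4}\rceil$ and $\Delta\ge d^{3/2}$. On the cover, the new operator is at most $B+I/(a+1)$ entrywise. Its norm is therefore at most $d^{-1/2}(1+O(d^{-1/4}))$. As in Theorem 1, the signal at each node is at least $1/(\Delta+1)$. ∎
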